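# Ensembles Against Ensembles: Tight Thresholds for Efficient Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of $k$ models is naturally tested against other ensembles of $k$ models. Some lottery over ensembles always has win rate at least $1/2$ against every such rival, but both sides of this game have exponentially many strategies and NP-hard best responses. We determine the largest constant win rate that can be guaranteed efficiently when $k$ is part of the input.

Our main result assumes only that the two sides' payoffs lie in $[0,1]$, sum to one, and are monotone and submodular in their own ensembles. For every such game, a polynomial-time algorithm with query access to payoffs finds a lottery with win rate at least $1/4$. For any fixed $\varepsilon>0$, guaranteeing $1/4+\varepsilon$ requires a number of queries exponential in $k$, with no complexity assumption. When ensembles are judged by their best members, the threshold rises to $(1-1/e)/2$ for rankings with ties and to $1/e$ for strict rankings. Both are attained up to $\varepsilon$ with $\widetilde O(mk/\varepsilon^2)$ comparisons among $m$ candidates. Neither can be improved by a constant in polynomial time unless NP = RP.

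## 1 Introduction

Two providers each answer a request by running $k$ models and showing all $k$ outputs, and the user keeps the offer they prefer. A provider in this position must compete with a whole ensemble, possibly one designed against its own.

No fixed choice is safe. Suppose tasks rank $m$ candidates by the cyclic rotations of $1\succ\cdots\succ m$. A rival that replaces each of our members by its predecessor is ahead on all but a $k/m$ fraction of tasks. Faced with this example, Neoh et al. (2026) set aside comparisons between ensembles under pairwise feedback. They instead compare an ensemble, or a lottery over ensembles, with one candidate at a time.

Lotteries make the original goal attainable. The contest is symmetric and constant-sum, so the minimax theorem gives a lottery with win rate at least $1/2$ against every ensemble of the same size. This is a maximal lottery (Fishburn, 1984) over ensembles. The difficulty is to find it. The usual methods for large games need good best responses for at least one player, and here both best-response problems contain maximum coverage. We ask:

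> *What win rate against every ensemble of the same size can be secured with polynomial time and polynomially many queries?*

### 1.1 Our Contributions

We answer this question for three nested classes of feedback. Each threshold below is the best constant that an efficient algorithm can guarantee, up to an arbitrarily small additive error, over all instances and all $k$.

| How ensembles are compared | Threshold | Doing better requires |
|---|---|---|
| Any monotone submodular payoff | $1/4$ | exponentially many queries |
| Best member, ties allowed | $(1-1/e)/2\approx0.316$ | NP = RP |
| Best member, strict rankings | $1/e\approx0.368$ | NP = RP |

**Submodular feedback.** The binary and pairwise win rates of Neoh et al. share two properties: the two sides' rates sum to one, and additional members have diminishing returns. We show that these properties alone give win rate $1/4$ (Theorem 3.2). The algorithm repeatedly draws $2k$ candidates and divides them between two competing sets at a uniformly random point. It then rewards each candidate for how much it would help the first set.

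The constant is optimal (Theorem 3.3). We construct games containing a hidden ensemble that has win rate nearly $3/4$ against anything an algorithm can find with polynomially many queries. As far as we know, this is the first tight threshold for symmetric games with submodular payoffs on both sides.

**Binary and pairwise feedback.** Judging by the best member permits more. One algorithm attains both remaining thresholds (Theorem 4.1), and reductions from maximum coverage match them (Theorem 4.2). For binary outcomes alone, the middle row follows from classical coverage results. The algorithm for general rankings and the threshold $1/e$ do not. The dependence of our comparison count on $m$ and $k$ is optimal up to logarithmic factors when $k$ and $m/k$ are large (Theorem 4.3).

### 1.2 Related Work

Stable lotteries have win-or-tie rate $k/(k+1)$ against any single candidate (Cheng et al., 2020). Cai & Zheng (2026) obtain $(k+1-\ell)/(k+1)$ against arbitrary sets of $\ell$ responses, which is $1/(k+1)$ at equal size. Their stronger rate $k/(k+\ell)$ applies to rivals that sample independently from one distribution.

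Immorlica et al. (2011) solve large bilinear duels given a compact description of the strategies or additively accurate best responses. Wilder (2018) treats games in which one player has a submodular best response, assuming a form of best-response oracle for the other. Adibi et al. (2022) treat games that are convex for one player and submodular for the other.

The best constant we can extract directly from existing tools comes from running the online algorithm of Streeter & Golovin (2008) against itself. It earns $1/2$ on average, which is at least $1-1/e$ times what any fixed rival would earn. This gives win rate $1-\frac{1}{2(1-1/e)}\approx0.209$.

We borrow several ideas:

- Self-play uses multiplicative weights (Freund & Schapire, 1999).
- The random split resembles the random prefixes of the Shapley value (Shapley, 1953) and non-oblivious local search (Filmus & Ward, 2014).
- Hiding a set behind a function of cardinality goes back to Nemhauser & Wolsey (1978) and underlies the symmetry gap (Vondrák, 2013).
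- Our ranking algorithm uses the rank line and a form of the activation functions of Charikar et al. (2025).
- Its matching lower bound is related to the hardness of concave coverage (Barman et al., 2021).

## 2 Model and Objectives

Let $C=[m]$ be the candidates, and let $\mathcal S_k$ be the set of *committees* of size $k$, where $1\le k<m$. Tasks are independent draws from an unknown distribution $\mathcal D$. A task may be queried repeatedly.

**Submodular outcomes.** A *submodular duel* is a function $f:2^C\times2^C\to[0,1]$ such that

1. $f(S,T)+f(T,S)=1$ for all $S,T$;
2. $S\mapsto f(S,T)$ is nondecreasing and submodular for every $T$.

Each task $d$ induces a submodular duel $f_d$. A query returns $f_d(S,T)$ for two sets of any size. For example, a judge may select $S$ with probability $w(S)/(w(S)+w(T))$, where $w$ counts the distinct correct facts in a set's pooled answers and $0/0=1/2$.

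**Pairwise and binary outcomes.** Here each task ranks the candidates, possibly with ties. A query reports which of two candidates is higher, or that they tie. We set $f_d(S,T)$ to $1$, $1/2$ or $0$ according as the best member of $S$ is above, tied with, or below the best member of $T$. The empty set ranks last. For fixed nonempty $T$, this is the average of two coverage indicators, so $f_d$ is a submodular duel. Binary outcomes are rankings with at most two levels.

**Win rates.** Write $\mathrm{WIN}(S,T)=\mathbb E_{d\sim\mathcal D}f_d(S,T)$. The *value* of a lottery $q$ over $\mathcal S_k$ is
$$\mathrm{val}(q)=\min_{T\in\mathcal S_k}\ \mathbb E_{S\sim q}\mathrm{WIN}(S,T).$$
The rival may know $q$ but not the committee drawn from it. By symmetry, $\max_q\mathrm{val}(q)=1/2$ on every instance.

**Probability and computation.** Accuracy and error probability are $\varepsilon,\delta\in(0,1)$. An algorithm returns a lottery as a sampler that makes no further queries, and the time for one draw counts toward its running time. In our algorithms, arithmetic and exponentiation have unit cost. Solving a sampled game exhaustively gives value $1/2-\varepsilon$ in $m^{O(k)}\mathrm{poly}(1/\varepsilon)$ time, so the thresholds concern growing $k$.

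## 3 Submodular Feedback

### 3.1 Reduction to single rivals

We cannot maintain weights on all rival committees. We instead bound a rival's win rate by a linear function of its members, which allows us to maintain weights on candidates.

A *certificate of level* $\beta\le1$ assigns to every probability vector $p$ over $C$ a lottery $q_p$ and a random pair $(b,g)$, with $b\ge0$ and $g\in[0,1]^C$, such that
$$\mathbb E_{S\sim q_p}\mathrm{WIN}(T,S)\le\mathbb E\Big[b+\sum_{c\in T}g(c)\Big]\quad\text{for all }T\in\mathcal S_k,\tag{1}$$
$$\mathbb E\big[b+k\langle p,g\rangle\big]\le\beta.\tag{2}$$

Set $\eta=\varepsilon/10$ and $R=\lceil100k\varepsilon^{-2}\log((m+1)/\delta)\rceil$. *Certified self-play* starts from the uniform vector $p_1$. In round $t$, it draws a fresh pair $(b_t,g_t)$ for $p_t$ and updates $p_{t+1}(c)\propto p_t(c)e^{\eta g_t(c)}$. It returns the uniform mixture of $q_{p_1},\dots,q_{p_R}$.

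**Lemma 3.1.** *Given a certificate of level $\beta$, certified self-play returns a lottery of value at least $1-\beta-\varepsilon$ with probability at least $1-\delta$.*

Appendix A.1 gives the proof. It remains to find certificates of low level.

### 3.2 Splitting a sample between two sets

Let $q_p$ draw $k$ candidates independently from $p$, discard repetitions, and fill any empty places arbitrarily. To generate $(b,g)$, draw a task $d$, candidates $c_1,\dots,c_{2k}$ independently from $p$, and an index $J$ uniform on $\{0,\dots,2k\}$. Put
$$X=\{c_1,\dots,c_J\},\qquad Y=\{c_{J+1},\dots,c_{2k}\},$$
$$b=f_d(X,Y),\qquad g(c)=f_d(X\cup\{c\},Y)-f_d(X,Y).$$
This takes $m+1$ queries.

**Theorem 3.2.** *For every distribution over submodular duels, certified self-play with this certificate returns a lottery of value at least*
$$\frac14+\frac1{8k+4}-\varepsilon$$
*with probability at least $1-\delta$. It uses $O(mk\varepsilon^{-2}\log(m/\delta))$ queries and polynomial time. In particular, $\varepsilon=1/(8k+4)$ gives value at least $1/4$.*

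The random split has two effects. It treats $X$ and $Y$ symmetrically, so $\mathbb Eb=1/2$. It also makes the marginal gains telescope, so one more draw from $p$ is worth at most $1/(4k+2)$ in expectation. A rival with $k$ members therefore gains at most about $1/4$ beyond the baseline $1/2$. The proof is in Appendix A.2.

### 3.3 One quarter is optimal

**Theorem 3.3.** *Let $0<\varepsilon\le1/4$, $k\ge3/\varepsilon$, and $m\ge33k/\varepsilon$. Suppose a randomized algorithm returns a lottery of value at least $1/4+\varepsilon$ with probability at least $2/3$ on every submodular duel. Then, even if all tasks are identical, its worst-case number of queries is at least*
$$\frac\varepsilon6\Big(\frac{\varepsilon m}{33k}\Big)^{\varepsilon k/3}-1.$$

For fixed $\varepsilon$ and large $k$, this is $2^{\Omega(k)}$ when $m\ge66k/\varepsilon$. It is $m^{\Omega(k)}$ when $m\ge k^2$, which matches exhaustive search up to the constant in the exponent.

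To see where the constant comes from, suppose sets of sizes $sk$ and $tk$ appear to have payoff $s/(s+t)$. Submodularity then bounds the payoff of any committee against a set of size $k$ by
$$\min_{s\ge0}\Big\{\frac s{s+1}+\frac1{(s+1)^2}\Big\}=\frac34.$$
We hide a committee that nearly attains this bound. The main difficulty is to preserve submodularity for both players when both hold hidden candidates. Appendix A.3 does so with an explicit antisymmetric correction.

## 4 Binary and Pairwise Feedback

### 4.1 A certificate from the top of each ranking

When committees are judged by their best members, a rival's payoff on a task is a maximum over its members. For any threshold $b$, a maximum is at most $b$ plus the sum of the excesses over $b$. We place the threshold where the ranking has passed one seat's worth of the weights $kp$. This gives a stronger certificate than the random split.

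**Theorem 4.1.** *A polynomial-time algorithm uses $O(mk\varepsilon^{-2}\log m\log(m/\delta))$ comparisons and, with probability at least $1-\delta$, returns a lottery of value at least $(1-1/e)/2-\varepsilon$. If all rankings are strict, the value is at least $1/e-\varepsilon$.*

For strict rankings, the guarantee is a $2/e\approx0.736$ fraction of the optimum. This exceeds the factor $1-1/e$ that limits best responses in the same game. Appendix B.1 gives the construction.

### 4.2 Matching lower bounds

Both constants remain optimal when all outcomes are supplied in advance.

**Theorem 4.2.** *Fix $\varepsilon>0$. Unless NP = RP, no randomized polynomial-time algorithm, given $k$ and $n$ complete strict rankings, returns a lottery of value at least $1/e+\varepsilon$ with probability at least $2/3$ on every input. The same holds for binary outcomes and value $(1-1/e)/2+\varepsilon$. Under randomized Gap-ETH, neither guarantee is achievable in time $F(k)(mn)^{o(k)}$ for any computable $F$.*

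Even a small positive value requires a number of comparisons proportional to $mk$.

**Theorem 4.3.** *For every $w\in(0,1/2)$ there are $K,\kappa>0$ with the following property. Let $k\ge K$ and $m\ge Kk$. Any algorithm that returns a lottery of value at least $w$ with probability at least $2/3$ on every distribution over strict rankings makes at least $\kappa mk$ comparisons in expectation on some such distribution.*

Appendices B.2 and B.3 contain the proofs.

## 5 Conclusion

Randomization makes parity with every rival ensemble possible, but efficiency limits the guarantee. Diminishing returns alone secure exactly one quarter. Judging by the best member raises the threshold to $(1-1/e)/2$, and strict rankings raise it to $1/e$.

These are worst-case guarantees that average over the committee draw. The games in Theorem 3.3 are artificial, and it would be useful to know which natural judges of pooled outputs allow more than $1/4$. We also leave open the threshold for submodular duels in which our committee is larger than the rival's.

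## A Submodular Feedback: Proofs

### A.1 Proof of Lemma 3.1

We compare each candidate's gains with the weighted average and then pass to conditional means. Let $\bar b_t,\bar g_t$ be the means of $b_t,g_t$ given the past, and let $\Lambda=\log((m+1)/\delta)$. For $x\in[0,1]$,
$$e^{\eta x}\le1+(\eta+\eta^2)x,\qquad e^{-\eta x}\le1-(\eta-\eta^2)x.$$
Applying the first inequality to the normalizing factors of the update gives, for every $c$,
$$\sum_tg_t(c)\le(1+\eta)\sum_t\langle p_t,g_t\rangle+\frac{\log m}\eta.$$

Now let $Z_t\in[0,1]$ be adapted, with conditional means $\bar Z_t$. The same inequalities show that $\exp\sum_t(\eta Z_t-(\eta+\eta^2)\bar Z_t)$ and $\exp\sum_t((\eta-\eta^2)\bar Z_t-\eta Z_t)$ have expectation at most one. Apply Markov's inequality to the first with $Z_t=\langle p_t,g_t\rangle$, and to the second with each $Z_t=g_t(c)$. With probability at least $1-\delta$,
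$$\sum_t\langle p_t,g_t\rangle\le(1+\eta)\sum_t\langle p_t,\bar g_t\rangle+\frac\Lambda\eta,\qquad(1-\eta)\sum_t\bar g_t(c)\le\sum_tg_t(c)+\frac\Lambda\eta\quad\text{for all }c.$$
Since $\eta\le1/10$, the last three inequalities imply
$$\sum_t\bar g_t(c)\le(1+5\eta)\sum_t\langle p_t,\bar g_t\rangle+\frac{5\Lambda}\eta.$$
Sum this over $c\in T$ and use (1), (2), and $k\langle p_t,\bar g_t\rangle\le1$. Every $T\in\mathcal S_k$ has win rate at most $\beta+5\eta+5k\Lambda/(\eta R)\le\beta+\varepsilon$ against the returned lottery. ∎

### A.2 Proof of Theorem 3.2

Fix $p$. Monotonicity gives $g\in[0,1]^C$. We verify (1) and (2) with $\beta=\frac12+\frac k{4k+2}$.

**The bound on a rival.** Let $Y_j$ be the set formed by $j$ independent draws from $p$. By submodularity, the increments of $j\mapsto\mathbb E\,\mathrm{WIN}(Y_j,T)$ are nonincreasing, so this function is concave. The set $Y$ is formed by $2k-J$ draws, and $\mathbb E[2k-J]=k$. Monotonicity and Jensen's inequality give
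$$\mathbb E_{S\sim q_p}\mathrm{WIN}(S,T)\ge\mathbb E\,\mathrm{WIN}(Y_k,T)\ge\mathbb Ef_d(Y,T).$$
Taking complements, the left side of (1) is at most $\mathbb Ef_d(T,Y)$. Monotonicity and submodularity give
$$f_d(T,Y)\le f_d(X\cup T,Y)\le b+\sum_{c\in T}g(c),$$
which proves (1).

**The level.** Let $W(i,j)$ be the expected win rate of $i$ draws from $p$ against $j$ further independent draws. Since $W(i,j)+W(j,i)=1$, we have $\sum_{i=0}^nW(i,n-i)=(n+1)/2$ for every $n$. Taking $n=2k$ gives $\mathbb Eb=1/2$. Taking $n=2k+1$ and discarding the nonnegative term $W(0,2k+1)$ gives
$$\mathbb E[b+\langle p,g\rangle]=\frac1{2k+1}\sum_{i=0}^{2k}W(i+1,2k-i)\le\frac{k+1}{2k+1}.$$
Hence $\mathbb E\langle p,g\rangle\le1/(4k+2)$, which proves (2). Lemma 3.1 now applies, with $1-\beta=\frac14+\frac1{8k+4}$. ∎

### A.3 Proof of Theorem 3.3

We define a function $f_H$ for each $H\in\mathcal S_k$, verify that it is a submodular duel, and show that queries reveal nothing about a random $H$. Let $r=\lfloor\varepsilon k/3\rfloor\ge1$ and $\lambda=r/k\le1/4$.

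**An auxiliary game.** The game has states $N_t$ for $t\in[0,2]$ and two further states $P$ and $\Omega$. Its payoffs are
$$A(N_s,N_t)=\frac s{s+t},\qquad A(P,N_t)=A(\Omega,N_t)=1-\frac t4,\qquad A(\Omega,P)=\frac34,$$
with $0/0=1/2$. The identity $A(\omega,\omega')+A(\omega',\omega)=1$ determines the remaining entries. Extend $A$ bilinearly to distributions over states. For $s\ge0$, put $\chi(s)=(1-s/2)_+$ and define the distributions
$$\nu_s=\begin{cases}N_s,&s\le2,\\(3-s)N_2+(s-2)\Omega,&2\le s\le3,\\\Omega,&s\ge3,\end{cases}\qquad\sigma_s=\chi(s)P+(1-\chi(s))\Omega.$$

**The duel.** Call the members of $H$ *hidden* and the other candidates *ordinary*. For $S\subseteq C$, let
$$a=\frac{\min\{|S\cap H|,r\}}k,\qquad\alpha=\frac{|S\cap H|}k-a,\qquad s=\frac{|S\setminus H|}k+a.$$
The first $r$ hidden members thus count toward the size $s$, and later ones count toward $\alpha$. Note that $a\le1/4$ and $a+\alpha\le1$. Define
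$$\mu(S)=(1-\alpha)\nu_s+\alpha\sigma_s,\qquad\tau(S)=\alpha\chi(s),\qquad h(S)=\frac{a(3-s)_+}9.$$
Here $\tau(S)$ is the probability of state $P$ under $\mu(S)$. Finally, set
$$f_H(S,S')=A(\mu(S),\mu(S'))+h(S)\tau(S')-\tau(S)h(S').$$
By construction, $f_H(S,S')+f_H(S',S)=1$.

**Reduction to one opposing state.** Fix $S'$, with parameters $a'$ and $s'$, and let $\gamma=h(S')\le a'/3$. Then $f_H(S,S')$ is the average over $\omega\sim\mu(S')$ of
$$\phi(S)=(1-\alpha)u(s)+\alpha v(s)+az(s),$$
where
$$u(s)=A(\nu_s,\omega),\qquad v(s)=A(\sigma_s,\omega)-\gamma\chi(s),\qquad z(s)=\mathbf 1\{\omega=P\}\frac{(3-s)_+}9.$$
It suffices to show that $\phi$ is nondecreasing and submodular for each $\omega$ in the support of $\mu(S')$. Direct substitution gives the following.

| $\omega$ | $u(s)$ | $v(s)$ |
|---|---|---|
| $N_t$ | $s/(s+t)$ for $s\le2$ | $1-t/4-\gamma\chi(s)$ |
| $P$ | $\min\{s,3\}/4$ | $3/4-(1/4+\gamma)\chi(s)$ |
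| $\Omega$ | $\min\{s,2\}/4$ | $1/2-(1/4+\gamma)\chi(s)$ |

In every case, $v$ is constant on $[2,\infty)$. The function $u$ is linear on $[2,3]$ and equals $v$ on $[3,\infty)$. Write $w=v-u$, so $u$ has slope $w(2)$ on $[2,3]$.

When $\omega=N_t$, we have $t=\min\{s',2\}\ge a'$. The map $t\mapsto t/(2+t)^2$ increases on $[0,2]$, and $a'\le1/4$. Therefore
$$\frac t{(2+t)^2}\ge\frac{a'}{(2+a')^2}\ge\frac{a'}6\ge\frac\gamma2.\tag{3}$$
For $0<s\le2$, expanding $t\big(\frac1{s+t}-\frac12\big)^2\ge0$ also gives
$$\frac t{(s+t)^2}\ge\frac t{s+t}-\frac t4\ge w(s).\tag{4}$$
If $t=0$, then $\gamma=0$ and $u$ jumps from $1/2$ to $1$ at the origin. Such a function is still concave and nondecreasing, and the arguments below apply to it.

**Three properties.** For fixed $0\le a\le1/4$ and $0\le\alpha\le1-a$, we claim:

1. $(1-\alpha)u+\alpha v+az$ is nondecreasing and concave in $s$.
2. $w$ is nonincreasing and nonnegative.
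3. $D^-(u+az)(s)+z(s)\ge w(s)$ for $s>0$, where $D^-$ denotes the left derivative.

For property 1, $v$ is nondecreasing and concave in every row. The row $\Omega$ is then immediate. In the row $P$, the function $(1-\alpha)u+az$ is a constant plus $\big(\frac{1-\alpha}4-\frac a9\big)\min\{s,3\}$, and this coefficient is nonnegative. In the row $N_t$, the function $u$ is concave and nondecreasing on $[0,2]$. By (4), its left slope at $2$ is at least its right slope $w(2)=\frac t{2+t}-\frac t4\ge0$.

For property 2, compare slopes on $(0,2)$. In the row $N_t$, (3) gives $u'\ge\gamma/2=v'$. In the other rows, $u'=1/4\ge1/8+\gamma/2=v'$. Beyond $2$, $v$ is constant and $u$ is nondecreasing. Thus $w$ is nonincreasing. It is nonnegative because it vanishes on $[3,\infty)$.

For property 3, both sides vanish when $s>3$. For $s\le3$, we check each row.

- In the row $N_t$, use (4) on $(0,2]$, and use $u'=w(2)\ge w(s)$ on $(2,3]$.
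- In the row $\Omega$, we have $w\le1/4=u'$ on $(0,2]$ and $w=0$ afterwards.
- In the row $P$, the left side is $\frac14-\frac a9+\frac{3-s}9\ge\frac{5-s}9$. This exceeds $\frac12-\frac s8\ge w(s)$ on $(0,2]$, and it exceeds $\frac{3-s}4=w(s)$ on $(2,3]$.

**Submodularity.** The function $\phi$ depends only on the numbers of ordinary and hidden members. Let $\Delta$ denote the forward difference in $s$ with step $1/k$. Adding an ordinary member changes $\phi$ by $\Delta((1-\alpha)u+\alpha v+az)(s)$. By property 1, this is nonnegative and nonincreasing in the ordinary count.

Adding a hidden member changes $\phi$ by
$$\begin{cases}\Delta(u+az)(s)+z(s+1/k)/k,&|S\cap H|<r,\\w(s)/k,&|S\cap H|\ge r.\end{cases}$$
The first expression is nonnegative and nonincreasing in both $s$ and $a$, by property 1 and because $z$ is nonnegative and nonincreasing. The second is nonnegative and nonincreasing in $s$ by property 2. It does not change when further hidden members are added.

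It remains to compare the $r$th and $(r+1)$st hidden additions. Let $s$ be the size after the $r$th, and let $a=(r-1)/k$. By concavity and property 3, the $r$th addition gains
$$\Delta(u+az)(s-1/k)+\frac{z(s)}k\ge\frac{D^-(u+az)(s)+z(s)}k\ge\frac{w(s)}k,$$
and the last expression is the gain of the next one.

The hidden marginal is therefore nonincreasing in both counts. Mixed second differences are symmetric, so the ordinary marginal is also nonincreasing in the hidden count. Hence $f_H(\cdot,S')$ is nondecreasing and submodular. Finally, $f_H(\varnothing,S')=A(N_0,\mu(S'))\ge0$. Monotonicity gives $f_H\ge0$, and the sum-to-one identity gives $f_H\le1$. Thus $f_H$ is a submodular duel.

**Typical sets reveal nothing.** Call $S$ *typical* if $|S\cap H|\le r$ or $|S|\ge4k$. In the first case $\alpha=0$, and in the second $s\ge3$. Either way, $\mu(S)=\nu_{|S|/k}$ and $\tau(S)=0$. On pairs of typical sets, $f_H$ therefore agrees with
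$$f_0(S,S')=A(\nu_{|S|/k},\nu_{|S'|/k}),$$
which does not depend on $H$. For uniformly random $H$, a fixed set is atypical with probability at most
$$\binom{4k}{r+1}\Big(\frac km\Big)^{r+1}\le\Big(\frac{4ek^2}{(r+1)m}\Big)^{r+1}\le\Big(\frac{33k}{\varepsilon m}\Big)^{\varepsilon k/3}=:\rho.$$

Suppose the algorithm makes at most $Q$ queries, and let it finish by drawing one committee from its lottery. Its run on $f_0$, truncated to $Q$ queries if necessary, names at most $2Q+1$ sets, independently of $H$. With the same random coins, its run on $f_H$ is identical until an atypical set is named. The final committee on $f_H$ is therefore atypical with probability at most $(2Q+1)\rho$.

**Typical committees lose.** A typical $S\in\mathcal S_k$ has $\mu(S)=N_1$, $\tau(S)=0$, and $h(S)\le\lambda/3$. The distribution $\mu(H)$ puts mass $1-\lambda$ on $\{P,\Omega\}$, against which $N_1$ earns $1/4$. Hence
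$$f_H(S,H)\le\frac14+\lambda+\frac\lambda3\le\frac14+\frac\varepsilon2.$$
A lottery of value at least $1/4+\varepsilon$ must consequently put mass at least $\varepsilon/2$ on atypical committees. Success with probability $2/3$ requires $(2Q+1)\rho\ge\varepsilon/3$, which gives the stated bound. ∎

## B Binary and Pairwise Feedback: Proofs

### B.1 Proof of Theorem 4.1

We construct a certificate that uses one sorted task per round. The theorem then follows from Lemma 3.1, since sorting takes $O(m\log m)$ comparisons.

**The lottery.** We use dependent rounding (Srinivasan, 2001). Given $x\in[0,1]^C$ with sum $k$, it samples $S\in\mathcal S_k$ in polynomial time so that $\Pr[S\cap U=\varnothing]\le\prod_{c\in U}(1-x_c)$ for every $U\subseteq C$.

Put $y=kp$ and $y(U)=\sum_{c\in U}y_c$. Choose any $x\in[0,1]^C$ with sum $k$ and $x_c\ge\min\{1,y_c\}$, and let $q_p$ round $x$. Then
$$\Pr_{S\sim q_p}[S\cap U=\varnothing]\le M(U):=\prod_{c\in U}(1-\min\{1,y_c\})\le e^{-y(U)}.$$

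**The bound on a rival.** Draw a task and sort it into tie classes $K_1,K_2,\dots$, from best to worst. Let $B_i=K_1\cup\dots\cup K_i$ and $t_i=y(B_i)$, with $B_0=\varnothing$. Define the nonincreasing sequence
$$\xi_i=\tfrac12\big(M(B_{i-1})+M(B_i)\big).$$
A rival whose best member lies in $K_i$ earns $\frac12\mathbf 1\{S\cap B_{i-1}=\varnothing\}+\frac12\mathbf 1\{S\cap B_i=\varnothing\}$. Its expected payoff on this task is thus at most $\xi_i$.

Let $j$ be the first index with $t_j\ge1$. Set $b=\xi_j$, and set $g(c)=(\xi_i-b)_+$ for $c\in K_i$. Then $\xi_i\le b+g(c)$ for $c\in K_i$, which proves (1).

**The level.** For $i\le j$, let $\ell_i=\min\{t_i,1\}-t_{i-1}$. The intervals $[t_{i-1},t_{i-1}+\ell_i]$ partition $[0,1]$, and $\ell_i\le\min\{1,y(K_i)\}$. We have
$$b+k\langle p,g\rangle=\sum_{i\le j}\ell_i\xi_i,\qquad\xi_i\le e^{-t_{i-1}}\,\frac{1+M(K_i)}2.$$

For arbitrary ties, $M(K_i)\le e^{-\ell_i}$. The sum is then at most a trapezoidal approximation to $\int_0^1e^{-t}dt$. By convexity, every trapezoid lies below the chord joining $(0,1)$ to $(1,1/e)$. The level is therefore at most $(1+1/e)/2$.

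For strict rankings, $K_i$ is a singleton, so $M(K_i)\le1-\ell_i$. Since $\ell-\ell^2/2\le1-e^{-\ell}$ for $\ell\ge0$,
$$\ell_i\xi_i\le e^{-t_{i-1}}\big(\ell_i-\ell_i^2/2\big)\le\int_{t_{i-1}}^{t_{i-1}+\ell_i}e^{-t}\,dt.$$
Summing gives level at most $1-1/e$. ∎

### B.2 Proof of Theorem 4.2

We use the following gap version of maximum coverage. For every fixed $\gamma>0$, it is NP-hard to distinguish set systems in which some $k$ sets cover the universe from those in which every $k$ sets cover at most a $1-1/e+\gamma$ fraction (Feige, 1998). Under randomized Gap-ETH, the distinction cannot be made in time $F(k)N^{o(k)}$, where $N$ is the input size (Manurangsi, 2020).

We show that either proposed algorithm finds, in the first case and with constant probability, $k$ sets covering a $1-1/e+\Omega(\varepsilon)$ fraction. Coverage can be checked, so the resulting test has one-sided error. Both reductions have polynomial size and preserve $k$, so both conclusions follow.

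**Binary outcomes.** Let the elements be tasks and the sets be candidates. Against a full cover, a committee's win rate is half its coverage. A lottery of value $(1-1/e)/2+\varepsilon$ therefore has expected coverage at least $1-1/e+2\varepsilon$. A draw from it covers a $1-1/e+\varepsilon$ fraction with probability at least $\varepsilon$.

**Strict rankings.** Write $\zeta=\varepsilon/3$, and create $\lceil k/\zeta\rceil$ candidates for each set, called its *copies*. A task draws a uniform element $u$. It ranks all copies of sets containing $u$ first, in uniformly random order, and then the other candidates in a fixed order.

Sample $n=O(k\zeta^{-2}\log m)$ such rankings. By Hoeffding's inequality and a union bound, all empirical win rates between size-$k$ committees are accurate to within $\zeta$ with probability at least $9/10$. Run the algorithm on this profile. With probability at least $1/2$, its lottery $q$ has value at least $1/e+2\zeta$ under the task distribution. Condition on this event.

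Let $T$ contain a uniformly random copy of each set in a full cover of size $k$. Fix $S$ and $u$, and let $n_u(S)$ count the members of $S$ whose sets contain $u$. Fix a set of the cover that contains $u$, and let $c$ be its copy in $T$. Then $c\in S$ with probability at most $\zeta$. If $c\notin S$, the committee $S$ loses unless one of its members outranks $c$, which has probability $n_u(S)/(n_u(S)+1)$. Averaging over $T$, $u$, and $S\sim q$ gives
$$\mathbb E\,\frac1{n_u(S)+1}\le1-\frac1e-\zeta.$$

Draw $S\sim q$ and a uniform $\theta\in[0,1]$. Keep each member of $S$ independently with probability $\theta$, obtaining $Y$. Let $\mathrm{miss}(Y)$ be the fraction of elements that $Y$ leaves uncovered. The identity $\int_0^1(1-\theta)^i\,d\theta=1/(i+1)$ and Jensen's inequality give, respectively,
$$\mathbb E\,\mathrm{miss}(Y)\le1-\frac1e-\zeta,\qquad\mathbb E\,e^{-|Y|/k}\ge\int_0^1e^{-\theta}d\theta=1-\frac1e.$$
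The variable $e^{-|Y|/k}-\mathrm{miss}(Y)$ is at most $1$ and has mean at least $\zeta$. It is therefore at least $\zeta/2$ with probability at least $\zeta/2$.

On that event, add $k-|Y|$ sets greedily. A full cover of size $k$ exists, so each addition multiplies the uncovered fraction by at most $1-1/k$. The final uncovered fraction is at most
$$\big(e^{-|Y|/k}-\zeta/2\big)\,e^{-(k-|Y|)/k}\le\frac{1-\zeta/2}e.\qquad∎$$

### B.3 Proof of Theorem 4.3

We plant candidates that matter only on rare tasks, and bound the chance of noticing each one. Let $L=4\log(6/w)$ and $K=\max\{L,72/w\}$. Form $H$ by including each candidate independently with probability $k/(2m)$.

On each task, draw a uniformly random order and an independent Bernoulli$(L/k)$ bit for every candidate. Move the members of $H$ whose bits equal one to the front, preserving their relative order. Let $S$ be a draw from the returned lottery, let $Q_c$ count the comparisons involving $c$, and let $Q$ be the expected total number of comparisons, averaged over $H$.

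Couple the runs on $H\cup\{c\}$ and $H\setminus\{c\}$ using the same orders, bits, and coins. They agree until $c$ is compared on a task where its bit equals one. The run on $H\setminus\{c\}$ is independent of these bits, so
$$\Pr[c\in S\mid c\in H]\le\Pr[c\in S\mid c\notin H]+\frac Lk\,\mathbb E[Q_c\mid c\notin H].$$
Conditioning on $c\notin H$ increases a nonnegative expectation by a factor of at most two, and each comparison involves two candidates. Multiplying by $k/(2m)$ and summing over $c$ therefore gives
$$\mathbb E|S\cap H|\le\frac{k^2}m+\frac{2LQ}m.$$

By Chebyshev's inequality, $k/4\le|H|\le k$ except with probability $8/k$. On this event, take a rival $T\supseteq H$. On a fresh task, no candidate is moved with probability at most $e^{-L/4}$. Otherwise, the first candidate is uniform in $H$, and $S$ loses unless it contains that candidate. Thus $\mathrm{WIN}(S,T)\le e^{-L/4}+4|S\cap H|/k$.

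The returned lottery has expected value at least $2w/3$, so
$$\frac{2w}3\le\frac8k+e^{-L/4}+\frac{4k}m+\frac{8LQ}{mk}\le\frac w3+\frac{8LQ}{mk}.$$
Hence $Q\ge wmk/(24L)$, and some choice of $H$ attains this bound. ∎
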